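\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Generalization Rates of Spectrally Normalized\\ Complex-valued Neural Networks with zReLU Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral complexity controls the generalization error of complex-valued neural networks (CVNNs) with Lipschitz activations, at rate $n^{-1/2}$. The standard activation zReLU is not covered, because it jumps when the phase of its argument leaves a quadrant. We determine how far the bound extends to this activation. For arbitrary inputs, it fails for a single neuron. For circularly symmetric inputs, the usual model in signal processing, the answer depends on the number of zReLU layers. With unit spectral norms and $(2,1)$ norms at most $r$, the optimal size-free rate is, up to logarithms, $n^{-1/3}$ for one layer and $r^{2/3}n^{-1/9}$ for two. With three layers the error need not decrease at all, even if the input is a single uniform point of the unit circle. The lower bounds hold for every learning algorithm on i.i.d.\ data, and the matching upper bounds hold for sequential data. The reason for the trichotomy is that, within a fixed $(2,1)$ budget, one layer can cancel the random phase of the input only approximately, while two layers can cancel it to any precision.
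\end{abstract}

\section{Introduction}
Complex-valued neural networks (CVNNs) are used for radar, audio, communication signals and other data in which phase carries information \citep{hirose,trabelsi}. Their weights and signals are complex numbers, and their activations may respond to the phase as well as to the amplitude. The simplest phase-sensitive activation is zReLU \citep{guberman}, which passes its argument if the phase lies in $[0,\pi/2]$ and returns zero otherwise.

\citet{chen} bounded the generalization error of a CVNN by its spectral complexity times $n^{-1/2}$, up to logarithms, extending the real-valued theorem of \citet{bartlett}. They list zReLU among the available activations, but their theorems require Lipschitz continuity, which zReLU lacks. This difficulty is specific to complex numbers. The real ReLU satisfies $\sigma(w)\in\{0,w\}$ and is continuous. Since $\CC\setminus\{0\}$ is connected, the only continuous complex functions with this property are zero and the identity.

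There is a natural reason to hope that the jump is harmless. Complex signals are commonly modeled as \emph{circular}: their law does not change under multiplication by $e^{\ii\theta}$ \citep{picinbono}. Examples are standard complex Gaussian vectors and any signal received with an independent uniform carrier phase. For such inputs, every nonzero first-layer pre-activation has a uniform phase, whatever the weights are, so it is rarely close to a jump.

This paper finds out exactly how much circularity gives. Consider networks of any width whose weight matrices have spectral norm at most $1$ and $(2,1)$ norm at most $r$. Up to a logarithmic factor, their worst-case generalization error is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Number of zReLU layers & $1$ & $2$ & $\ge 3$\\
\midrule
Arbitrary inputs & $1$ & $1$ & $1$\\
Circular inputs & $n^{-1/3}$ & $\min\{1,r^{2/3}n^{-1/9}\}$ & $1$\\
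\bottomrule
\end{tabular}
\end{center}
Thus a spectral bound survives without continuity for two layers, at slower rates that cannot be improved, and it does not survive for three. The exponents of $n$ stay the same if a linear read-out layer is added. The two-layer bound depends on the $(2,1)$ norm in an essential way: it is false for the Frobenius norm.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the theorems and outlines their proofs. Section 5 shows by examples that the hypotheses are needed, and Section 6 concludes. Complete proofs are in the appendices.

\section{Motivation and Related Works}
From the modeling perspective, zReLU is attractive because it satisfies the Cauchy--Riemann equations away from two rays. It was introduced by \citet{guberman} and compared with modReLU and $\CC$ReLU by \citet{trabelsi}. Variants of it underlie several theoretical results. \citet{zhangcr} studied approximation with a two-quadrant version, using the observation that sums of rotated neurons can be nearly invariant under rotation. Our staircase construction is a version of that observation in which the norms are tracked. \citet{wu} analyzed gradient descent for a single phase-gated neuron. These works concern approximation and optimization, and do not give norm-based generalization bounds.

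From the statistical perspective, the norm-based bounds of \citet{bartlett}, \citet{golowich}, \citet{chen}, \citet{magen} and, most recently, \citet{shamir} all assume Lipschitz activations. Discontinuous networks can be handled by counting parameters \citep{anthony}, but such bounds grow polynomially with the size. The closest size-free result that we know is due to \citet{foster}. They showed that the gradient of a single real ReLU, which is discontinuous, has no dimension-free uniform convergence, and they recovered a bound for weights that satisfy a soft-margin condition. We impose no margin condition. Circularity supplies one in the first layer, and the question is whether later layers inherit it.

Regarding techniques, our upper bound uses the sequential symmetrization of \citet{rakhlin}. It also uses the construction of covers from perceptron updates \citep{zhang,bendavid} and chaining with brackets \citep{ossiander}. \citet{chen} treat sequential data by bounding sequential covering numbers with classical ones. That comparison is not valid for general classes, so we construct sequential approximations directly. Our lower bounds use Assouad's method \citep{tsybakov}. The three-layer construction is a successive approximation scheme in the spirit of the CORDIC algorithm \citep{volder}.

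\section{Preliminaries}
\subsection{The Model Construction}
For weight matrices $\mathcal A=(A_1,\dots,A_L)$ with $A_i\in\CC^{d_i\times d_{i-1}}$, let
\[
F_{\mathcal A}(z)=\sigma\bigl(A_L\,\sigma(A_{L-1}\cdots\sigma(A_1z))\bigr),
\]
where $\sigma$ acts on each coordinate. As in \citet{chen}, there are no biases, and every layer has an activation. We write $\|A\|_\sigma$ for the spectral norm and $\|A^\top\|_{2,1}$ for the sum of the Euclidean norms of the rows. For $r\ge1$, define
\[
\cF_L(r)=\bigl\{F_{\mathcal A}:\ d_L=1,\ \|A_i\|_\sigma\le1,\ \|A_i^\top\|_{2,1}\le r\ \text{ for all } i\bigr\},
\]
with no restriction on the hidden widths. With the Lipschitz constants left out, the spectral complexity of each member satisfies
\[
R_{\mathcal A}=\Bigl(\prod_{i=1}^L\|A_i\|_\sigma\Bigr)\Bigl(\sum_{i=1}^L\frac{\|A_i^\top\|_{2,1}^{2/3}}{\|A_i\|_\sigma^{2/3}}\Bigr)^{3/2}\le L^{3/2}r .
\]

\subsection{The Activation Function}
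Let $Q=\{w\in\CC:\re w\ge0,\ \im w\ge0\}$. Throughout the paper, $\sigma$ is zReLU:
\[
\sigma(w)=w\,\one[w\in Q].
\]
Inputs lie in the unit ball of $\CC^d$. Since $|\sigma(w)|\le|w|$, every $F\in\cF_L(r)$ satisfies $|F|\le1$ there. Also $\sigma(\lambda w)=\lambda\sigma(w)$ for $\lambda>0$. Hence, for inputs of norm at most $B$ and constraints $\|A_i\|_\sigma\le s_i$, $\|A_i^\top\|_{2,1}\le rs_i$, all our rates are multiplied by $B\prod_is_i$.

\subsection{Basic Notations and Definitions}
The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $v\cdot z=\sum_kv_kz_k$ and $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(\theta)\,d\theta$.

The loss is $l_F(z,y)=\|F(z)-y\|_2$, and labels are bounded. Let $(z_t,y_t)_{t\le n}$ be adapted to a filtration $(\cG_t)$, and let $P_t$ be the conditional law of $(z_t,y_t)$ given $\cG_{t-1}$. The generalization error of a class $\cF$ is
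\[
\Delta_n(\cF)=\sup_{F\in\cF}\frac1n\sum_{t=1}^n\Bigl(\int l_F\,dP_t-l_F(z_t,y_t)\Bigr).
\]
For i.i.d.\ data with law $\mathcal D$, this is the largest difference between the risk $\mathcal R(F)=\int l_F\,d\mathcal D$ and the training error.

\begin{definition}
A law on $\CC^d$ is \emph{circular} if it is invariant under $z\mapsto e^{\ii\theta}z$ for every $\theta$. A sequence is \emph{conditionally circular} if, for every $t$, the law of $z_t$ given $\cG_{t-1}$ is almost surely circular.
\end{definition}

Only one common phase of the coordinates is required to be random. The labels may depend on the input, including its phase, in any way.

\section{Main Theorems and Proof Sketch}
\subsection{Generalization Bounds}
Define
\[
\psi_1(n)=n^{-1/3},\qquad \psi_2(n)=\min\{1,\ r^{2/3}n^{-1/9}\},\qquad \psi_L(n)=1\quad(L\ge3).
\]

\begin{theorem}[lower bound, i.i.d.\ data]\label{thm:lower}
For all $L,n,r\ge1$ there is a circular law $\mu$ on the unit ball of some $\CC^d$ with the following property. For every learning algorithm there are a network $F\in\cF_L(r)$ and a distribution $\mathcal D$, with input law $\mu$ and $|y|\le2$, such that the predictor $\widehat F$ computed from $n$ independent samples satisfies
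\[
\E\,\mathcal R(\widehat F)-\mathcal R(F)\ \ge\ c\,\psi_L(n).
\]
Moreover, $\E\,\Delta_n(\cF_L(r))\ge c\,\psi_L(n)$ for some such $\mathcal D$. The dimension and the widths used are polynomial in $n$ and $r$. For $L\ge3$, one can take $d=1$, $\mu$ uniform on the unit circle, and widths $O(n)$.
\end{theorem}

The predictor $\widehat F$ need not be a network. Since all sizes are polynomial, factors that are logarithmic in the width, as in \citet{chen}, cannot compensate for the slower rates.

\begin{theorem}[upper bound, sequential data]\label{thm:upper}
Let $n\ge2$ and $r\ge1$. For every conditionally circular sequence in the unit ball, in any dimension,
\[
\E\,\Delta_n(\cF_1(r))\le C\Bigl(\frac{\ln n}{n}\Bigr)^{1/3},\qquad
\E\,\Delta_n(\cF_2(r))\le C\min\Bigl\{1,\ r^{2/3}\Bigl(\frac{\ln n}{n}\Bigr)^{1/9}\Bigr\}.
\]
\end{theorem}

This includes i.i.d.\ circular inputs. In that case, if the loss is at most $M$, McDiarmid's inequality gives the same bounds with probability $1-\delta$ after adding $M\sqrt{\ln(1/\delta)/(2n)}$. Together, the theorems show that the sample complexity at a small accuracy $\epsilon$ is $\widetilde\Theta(\epsilon^{-3})$ for one layer, $\widetilde\Theta(r^6\epsilon^{-9})$ for two layers, and infinite for three.

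\begin{corollary}[vector outputs and linear read-out]\label{cor}
Let $L\in\{1,2\}$ and $n\ge2$. Let $\cF$ consist of the networks with $L$ zReLU layers, optionally followed by a linear layer, with output dimension $d_Y$, in which all matrices satisfy $\|A_i\|_\sigma\le1$ and $\|A_i^\top\|_{2,1}\le r$. For i.i.d.\ circular inputs in the unit ball,
\[
\E\,\Delta_n(\cF)\le Cr^2\Bigl(\psi_L(n/\ln n)+\sqrt{\ln(2d_Y)/n}\Bigr).
\]
\end{corollary}

Theorem~\ref{thm:lower} applies to these larger classes too, so the exponents of $n$ in the corollary are optimal. We do not claim this for its power of $r$.

\subsection{Proof Sketch}
There are three steps. \textbf{I)} We bound how much of a circle $\{e^{\ii\theta}x\}$ a pre-activation can spend near the jump. \textbf{II)} We turn this into sequential bracketing numbers, which give Theorem~\ref{thm:upper}. \textbf{III)} We construct networks that cancel the phase, which give Theorem~\ref{thm:lower}.

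\medskip\noindent\textbf{Step I}\quad The role of the Lipschitz constant is played by
\[
\omega(w,\delta)=\delta+|w|\,\one[\dist(w,\partial Q)\le\delta],
\]
which is nondecreasing in $\delta$.

\begin{lemma}\label{lem:gate}
If $|w-w'|\le\delta$, then $|\sigma(w)-\sigma(w')|\le\omega(w,\delta)$ and $\omega(w',\delta)\le\omega(w,2\delta)$. For every $w$, we have $\langle\omega(e^{\ii\theta}w,\delta)\rangle\le3\delta$.
\end{lemma}

Let $\cP(r)$ be the class of finite sums
\[
g(z)=\sum_jc_j\,\sigma(v_j\cdot z),\qquad \|v_j\|_2\le1,\qquad\sum_j|c_j|^{2/3}\le r^{2/3},
\]
that satisfy $|g|\le1$ on the unit ball. Clearly $\cF_1(r)\subset\cP(1)$. Every member of $\cF_2(r)$ is $\sigma(g)$ for some $g\in\cP(r)$. Indeed, if $a_j$ are the rows of $A_1$ and $u_j$ are the entries of $A_2$, take $c_j=u_j\|a_j\|_2$. H\"older's inequality gives
$\sum_j|c_j|^{2/3}\le(\sum_j|u_j|^2)^{1/3}(\sum_j\|a_j\|_2)^{2/3}\le r^{2/3}$.

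\begin{lemma}\label{lem:anti}
For $g\in\cP(r)$, $\|x\|_2\le1$ and $0<\delta\le1$,
\[
\bigl\langle\omega\bigl(g(e^{\ii\theta}x),\delta\bigr)\bigr\rangle\le18\,r^{2/3}\delta^{1/3}.
\]
\end{lemma}

On average over the phase, a first-layer gate is therefore Lipschitz, and a second-layer gate is H\"older continuous with exponent $1/3$.

\medskip\noindent\textbf{Step II}\quad We approximate a network on the whole circle through each data point. A \emph{code} is a measurable rule that assigns to each finite sequence $x_1,\dots,x_t$ in the unit ball two functions $f_t(\theta)\in\CC$ and $\rho_t(\theta)\ge0$. It \emph{$\tau$-fits} a function $F$ on $x_1,\dots,x_n$ if
\[
|F(e^{\ii\theta}x_t)-f_t(\theta)|\le\rho_t(\theta)\quad\text{and}\quad\langle\rho_t\rangle\le\tau\qquad\text{for all }\theta\text{ and all }t\le n.
\]
Let $\cN(\cF,\tau)$ be the least size of a fixed set of codes that contains a $\tau$-fit for every $F\in\cF$ on every sequence of length $n$. All our functions are bounded by $1$. By projecting and truncating, we may thus always assume $|f_t|\le1$ and $\rho_t\le2$.

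\begin{lemma}\label{lem:entropy}
For $0<\tau\le1$,
\[
\ln\cN(\cP(r),\tau)\le C\frac{r^2}{\tau^2}\ln\frac{2nr}{\tau},\qquad
\ln\cN(\cF_2(r),\tau)\le C\frac{r^6}{\tau^8}\ln\frac{2nr}{\tau}.
\]
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\cF$ be a class of functions bounded by $1$. Suppose that $\ln\cN(\cF,\tau)\le H\tau^{-\alpha}$ for $\tau\in[\frac1{2n},1]$, where $H\ge1$ and $2\le\alpha\le8$. Let $(z_t,y_t,\epsilon_t)$ be adapted to $(\cG_t)$. Assume that, given $\cG_{t-1}$, the input $z_t$ is circular and $\epsilon_t$ is a uniform sign independent of $(z_t,y_t)$. If the real function $\phi(w,y)$ is $1$-Lipschitz in $w$ and $\phi(0,y)=0$, then
\[
\E\sup_{F\in\cF}\frac1n\sum_{t=1}^n\epsilon_t\,\phi(F(z_t),y_t)\le C\,(H/n)^{1/(\alpha+1)}.
\]
\end{lemma}

The values $\alpha=2$ and $\alpha=8$ give the exponents $1/3$ and $1/9$.

\medskip\noindent\textbf{Step III}\quad For the lower bound, it is enough to switch the output on and off independently on many small cells.

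\begin{lemma}\label{lem:test}
Let $\mu$ be a law on the unit ball, let $I_1,\dots,I_m$ be disjoint sets of measure $p$ each, and let $0<\kappa\le1$. Suppose that functions $F_\beta$, $\beta\in\{\pm1\}^m$, satisfy:
\begin{enumerate}
\item[(i)] on $I_k$, we have $F_\beta=0$ if $\beta_k=-1$, and $|F_\beta-1|\le\frac12$ if $\beta_k=1$;
\item[(ii)] $\int|F_\beta-F_{\beta'}|^2d\mu\le3p$ whenever $\beta,\beta'$ differ in one coordinate;
\item[(iii)] for at least $7/8$ of all $\beta$, the function $\kappa F_\beta$ belongs to a class $\cF$ of functions bounded by $1$.
\end{enumerate}
There is an absolute constant $c_0>0$ such that, if $np\le c_0$, both lower bounds of Theorem~\ref{thm:lower} hold for $\cF$ and $\mu$ with right-hand side $c\kappa mp$.
\end{lemma}

Our cells fill a window $0\le\theta<T$ of phases, so $mp=T/(2\pi)$. A single neuron can switch about $T^{-2}$ cells. With two layers, the first layer holds the phase of the second pre-activation within about $h$ of the jump throughout the window. This costs about $T\sqrt{T/h}$ in $(2,1)$ norm, which allows $h\approx T^3/r^2$. Further first-layer gates provide control signals of size $h$ on about $r^2/(hT)^2=r^6T^{-8}$ cells. Setting the number of cells equal to $nT$ gives $T=\psi_1(n)$ and $T=\psi_2(n)$.

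With three layers, we cancel the phase in stages. Stage $k$ uses $2^k$ first-layer neurons and one second-layer neuron to make a correction of size $(2/3)^k$. Its cost is about $(2/3)^k2^{k/2}$, which decays geometrically. So any precision is available within a fixed budget.

\section{Further Examples}
The next statement shows that none of three natural relaxations of Theorem~\ref{thm:upper} is possible.

\begin{proposition}\label{prop}
For every $n$, the following hold.
\begin{enumerate}
\item[(a)] There are i.i.d.\ data, with inputs that are not circular, for which $\E\,\Delta_n(\cF_1(1))\ge c$.
\item[(b)] Let $\cF$ be the class of scalar two-layer zReLU networks whose matrices have Frobenius norm at most $1$. There are i.i.d.\ data, with inputs uniform on the unit circle, for which $\E\,\Delta_n(\cF)\ge c$.
\item[(c)] There is an adapted sequence with $d=1$, in which the joint law of $(z_1,\dots,z_n)$ is circular, for which $\Delta_n(\cF_1(1))\ge\frac12-\frac2n$ almost surely.
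\end{enumerate}
\end{proposition}

Part (b) contrasts with the Lipschitz case, where spectral and Frobenius norms suffice for size-free bounds on real networks \citep{magen,shamir}. Part (c) is the classical binary search example for thresholds. It shows that one common random phase for the whole sequence is not enough.

\section{Conclusions}
On circular data, the spectral complexity bound for CVNNs extends to zReLU for exactly two nonlinear layers. The rates are $n^{-1/3}$ and $r^{2/3}n^{-1/9}$, they are the same for i.i.d.\ and conditionally circular data, and no learning algorithm improves on them. The only remaining gap is a factor $(\ln n)^{1/3}$ or $(\ln n)^{1/9}$. From three layers on, a bound must use more than these norms, for example the number of parameters or the distance of the pre-activations from the jump.

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

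\subsection{Average Continuity of the Activation Function}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
If $\dist(w,\partial Q)>\delta$, then $w$ and $w'$ are both inside or both outside $Q$, so $|\sigma(w)-\sigma(w')|\le\delta$. In every case the difference is at most $\max\{\delta,|w|,|w'|\}\le|w|+\delta$. This proves the first claim. The second follows from
\[
\omega(w',\delta)\le\delta+(|w|+\delta)\one[\dist(w,\partial Q)\le2\delta].
\]
For the third, assume $w\ne0$. If $e^{\ii\theta}w$ is within $\delta$ of $\partial Q$, its real part or its imaginary part has modulus at most $\delta$. Each event has probability at most $\delta/|w|$, because $\frac2\pi\arcsin a\le a$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
The function
\[
q(\theta)=e^{-\ii\theta}g(e^{\ii\theta}x)=\sum_jc_j(v_j\cdot x)\,\one[e^{\ii\theta}(v_j\cdot x)\in Q]
\]
is a step function, and we may ignore its values at the finitely many breakpoints. Term $j$ has at most two jumps, each of modulus at most $|c_j|$. Since $a\mapsto a^{2/3}$ is subadditive, the jumps of $q$ satisfy $\sum|\text{jump}|^{2/3}\le2r^{2/3}$.

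Scan $(0,2\pi)$ from left to right. Cut at a jump whenever the sum of the moduli of the jumps since the previous cut, including this one, exceeds $\delta$. By subadditivity, each cut uses up more than $\delta^{2/3}$ of $\sum|\text{jump}|^{2/3}$. Hence there are at most $1+2r^{2/3}\delta^{-2/3}\le3r^{2/3}\delta^{-2/3}$ intervals.

On each interval, $q$ stays within $\delta$ of a constant $q_0$. There Lemma~\ref{lem:gate} gives $\omega(g(e^{\ii\theta}x),\delta)\le\omega(e^{\ii\theta}q_0,2\delta)$. The right-hand side has mean at most $6\delta$ over the whole circle. Summing over the intervals proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Proof of Lemma~\ref{lem:test}}
Let $\xi\in\CC$ have density $\nu(w)=\frac3\pi(1-|w|^2)_+^2$. Under $\mathcal D_\beta$, draw $z\sim\mu$ and $\xi$ independently, and put $y=\kappa(F_\beta(z)+\xi)$. If $\kappa F_\beta\in\cF$, then $|y|\le2$.

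The function $\sqrt\nu$ is Lipschitz and compactly supported, so $\int(\sqrt{\nu(w-v)}-\sqrt{\nu(w)})^2dw\le C|v|^2$. Squared Hellinger distance is subadditive over products. By (ii), the squared Hellinger distance between $\mathcal D_\beta^n$ and $\mathcal D_{\beta'}^n$ is therefore at most $Cnp$ for neighboring $\beta,\beta'$. For a small enough $c_0$, their total variation distance is at most $1/2$.

Let $\Lambda(v)=\E|\xi-v|-\E|\xi|$. This function is convex and radial, and $\Lambda(0)=0$. For $v\ne0$ it is positive, because $|\xi-v|+|\xi+v|>2|\xi|$ almost surely. Hence $\Lambda(v)\ge\Lambda(1/4)>0$ for $|v|\ge1/4$. Write the predictor as $\widehat F=\kappa\hat f$. Then
\[
\mathcal R(\widehat F)-\mathcal R(\kappa F_\beta)=\kappa\int\Lambda(\hat f-F_\beta)\,d\mu\ge\kappa\Lambda(1/4)V_\beta,
\]
where $V_\beta=\mu\{z\in\bigcup_kI_k:|\hat f(z)-F_\beta(z)|\ge1/4\}\le mp$.

Fix $z\in I_k$, and guess that $\beta_k=1$ exactly when $|\hat f(z)|\ge1/4$. For uniformly random $\beta$, the total variation bound shows that this guess is wrong with probability at least $1/4$. By (i), a wrong guess implies $|\hat f(z)-F_\beta(z)|\ge1/4$. So the average of $\E V_\beta$ over $\beta$ is at least $mp/4$. The exceptional $\beta$ in (iii) contribute at most $mp/8$. Thus $\E V_\beta\ge mp/8$ for some $\beta$ with $\kappa F_\beta\in\cF$, which is the first lower bound.

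For the second, apply this to the algorithm that minimizes the training error $\widehat{\mathcal R}$ over the finite set $\{\kappa F_\beta\}\cap\cF$. For any fixed $F$ in this set,
\[
\E\,\mathcal R(\widehat F)-\mathcal R(F)=\E[\mathcal R(\widehat F)-\widehat{\mathcal R}(F)]\le\E[\mathcal R(\widehat F)-\widehat{\mathcal R}(\widehat F)]\le\E\,\Delta_n(\cF).
\]
This completes the proof.\qed

\subsubsection{Building Blocks}\label{sec:blocks}
We describe inputs of norm at most $\sqrt2$ and networks with $\|A_i\|_\sigma\le C$ and $\|A_i^\top\|_{2,1}\le Cr$. Normalizing the inputs and dividing the matrices by $C$ multiplies all outputs by an absolute constant $\kappa$ and gives members of $\cF_L(r)$. This is how (iii) will be verified.

In each construction, $\theta$ is uniform on $[0,2\pi)$, and coordinate $0$ of the input is $e^{\ii\theta}$. For $0\le\varphi\le1$, the first-layer neuron
\[
u_\varphi(\theta)=\sigma(e^{\ii(\theta-\varphi)})
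\]
equals $e^{\ii(\theta-\varphi)}$ on $[\varphi,\varphi+\pi/2]$ and vanishes elsewhere. Fix $0<T\le1$.

\medskip\noindent\emph{Staircase.} Divide $[0,T)$ into $M$ half-open intervals of length $h=T/M$. Let $\varphi(\theta)$ take a constant value $\varphi_k$ on $[kh,(k+1)h)$, with $|\varphi(\theta)-\theta|\le2h$. Put $\gamma_0=e^{-\ii\varphi_0}$, and for $k\ge1$ put $\gamma_k=(e^{-\ii\varphi_k}-e^{-\ii\varphi_{k-1}})e^{\ii kh}$, so that $|\gamma_k|\le4h$. The sum $S=\sum_{k=0}^{M-1}\gamma_ku_{kh}$ telescopes on the window:
\begin{equation}\label{eq:stair}
S(\theta)=e^{\ii(\theta-\varphi(\theta))}\qquad(0\le\theta<T).
\end{equation}
Moreover, $|S|\le5$ everywhere, and $S=0$ outside $[0,T+\pi/2]$. For $k\ge1$, multiply the incoming weight of neuron $k$ by $h\sqrt M$ and divide its outgoing weight by the same number. This writes $S=a\cdot\sigma(Bz)$ with
\begin{equation}\label{eq:cost}
\|a\|_2\le5,\qquad\|B\|_{\mathrm F}\le\sqrt2,\qquad\|B^\top\|_{2,1}\le1+T\sqrt M .
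\end{equation}

\noindent\emph{Inhibition.} Suppose that $|g|<10$ and that $g=0$ outside $[0,T+\pi/2]$. Then
\begin{equation}\label{eq:inhibit}
\sigma(g-10u_T)=\sigma(g)\,\one[0\le\theta<T].
\end{equation}
Only the range $[T,T+\pi/2]$ needs an argument. There $u_T$ is a unit vector in $Q$, and $\re((g-10u_T)\overline{u_T})<0$. Every $w\in Q$ has $\re(w\overline{u_T})\ge0$, so $g-10u_T\notin Q$.

\medskip\noindent\emph{Switches.} Let $K,N\ge1$ be integers and $s=T/K$. Take the circular input $z=e^{\ii\theta}(\mathbf e_0+\mathbf e_J)\in\CC^{N+1}$, with $J$ uniform on $\{1,\dots,N\}$ and independent of $\theta$. The cells are
\[
I_{jk}=\{J=j,\ (k-1)s\le\theta<ks\},\qquad 1\le j\le N,\quad1\le k\le K.
\]
Thus $p=T/(2\pi NK)$ and $mp=T/(2\pi)$. For $\beta\in\{\pm1\}^{N\times K}$, define $v_k\in\CC^{N+1}$ by
\[
v_{k,0}=\tfrac12\bigl(e^{-\ii(k-1)s}+e^{-\ii ks}\bigr),\qquad
v_{k,j}=\tfrac12\beta_{jk}\bigl(e^{-\ii(k-1)s}-e^{-\ii ks}\bigr).
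\]
Then $|v_{k,0}|\le1$, $|v_{k,j}|\le s/2$ for $j\ge1$, and
\begin{equation}\label{eq:switch}
\sigma(v_k\cdot z)=\begin{cases}u_{(k-1)s}(\theta)&\text{if }\beta_{Jk}=1,\\ u_{ks}(\theta)&\text{if }\beta_{Jk}=-1.\end{cases}
\end{equation}
The two alternatives differ in modulus by $1$ on the arcs $[(k-1)s,ks)$ and $\frac\pi2+((k-1)s,ks]$. They differ by at most $s$ between these arcs, and both vanish elsewhere.

\subsubsection{One Layer}
Let $T\le1/8$, $K=1$, $N=\lceil T^{-2}\rceil$ and $F_\beta(z)=\sigma(v_1\cdot z)$. Condition (i) follows from \eqref{eq:switch}. The integral in (ii) is at most $(2T+\frac\pi2T^2)/(2\pi N)\le3p$. Condition (iii) holds because $\|v_1\|_2^2\le1+NT^2/4\le2$. Finally, $p\le T^3$. The choice $T=cn^{-1/3}$ gives $np\le c_0$, and Lemma~\ref{lem:test} proves the case $L=1$.

\subsubsection{Two Layers}
Let $T\le1/8$, and set
\[
K=\lfloor r\rfloor,\qquad M=\lceil r^2/T^2\rceil,\qquad h=T/M\le T^3/r^2,\qquad N=\lceil K/(hT)^2\rceil .
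\]
Let $S$ be the staircase with $\varphi_k=(k+2)h$. By \eqref{eq:stair}, on $[0,T)$ it has modulus $1$ and phase in $[-2h,-h)$, so it lies just outside $Q$. Define
\[
D_\beta=\sum_{k=1}^K\bigl(\sigma(v_k\cdot z)-u_{ks}\bigr),\qquad g_\beta=S+4\ii hD_\beta,\qquad F_\beta=\sigma(g_\beta-10u_T).
\]
The arcs described after \eqref{eq:switch} are pairwise disjoint, so $|D_\beta|\le1+Ks\le2$. Also $D_\beta=0$ outside $[0,T+\pi/2]$. By \eqref{eq:inhibit}, $F_\beta$ equals $\sigma(g_\beta)$ in the window and vanishes outside it.

\medskip\noindent\emph{Condition (i).} On $I_{jk}$, the terms of $D_\beta$ with index above $k$ vanish, and those with index below $k$ have modulus at most $s$. Term $k$ is $0$ if $\beta_{jk}=-1$, and is within $s$ of $1$ otherwise. Hence $|D_\beta-\one[\beta_{jk}=1]|\le T$. If $\beta_{jk}=-1$, then
\[
\im g_\beta\le-\sin h+4hT<0,
\]
so $F_\beta=0$. If $\beta_{jk}=1$, then $\im g_\beta\ge-2h+4h(1-T)>0$ and $|g_\beta-1|\le10h\le1/2$, so $F_\beta=g_\beta$.

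\medskip\noindent\emph{Condition (ii).} Flipping $\beta_{jk}$ changes $F_\beta$ by at most $3/2$ on $I_{jk}$. It changes $F_\beta$ by at most $4hs$ on the cells $I_{jk'}$ with $k'>k$, where the last gate keeps its state, and it has no effect elsewhere. The integral is at most $(9/4+16h^2s^2K)p\le3p$.

\medskip\noindent\emph{Condition (iii).} By \eqref{eq:cost}, the rows of the staircase have spectral norm at most $\sqrt2$ and $(2,1)$ norm at most $1+\sqrt2r$. The inhibitor adds one unit row. To realize $4\ii hD_\beta$, multiply its $2K$ incoming rows by $4h\sqrt K$ and use outgoing weights $\pm\ii/\sqrt K$. The second-layer row then has bounded Euclidean norm.

Split these $2K$ rows into column $0$ and the remaining columns. The moduli of the entries in column $0$ sum to at most $8hK^{3/2}\le1$. The nonzero rows in the remaining columns form the matrix $\beta^\top$, multiplied on the left by a diagonal matrix with entries of modulus at most
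\[
4h\sqrt K\cdot\frac s2=\frac{2hT}{\sqrt K}\le\frac3{\sqrt N}.
\]
This block has $(2,1)$ norm at most $3K\le3r$ and spectral norm at most $3\|\beta\|_\sigma/\sqrt N$. A uniform $N\times K$ sign matrix satisfies $\|\beta\|_\sigma\le C(\sqrt N+\sqrt K)$ with probability at least $7/8$ \citep[Theorem 4.4.5]{vershynin}. Since $K\le N$, condition (iii) follows.

\medskip Finally, $K\ge r/2$ gives
\[
p=\frac{T}{2\pi NK}\le\frac{h^2T^3}{2\pi K^2}\le\frac{T^9}{r^6}.
\]
The choice $T=c\,\psi_2(n)$ gives $np\le c_0$, and Lemma~\ref{lem:test} proves the case $L=2$. In both cases so far, $K$, $M$ and $N$ are polynomial in $n$ and $r$.

\subsubsection{Three or More Layers}\label{sec:three}
Now let $d=1$, $z=e^{\ii\theta}$ and $T=1$. A \emph{level-$k$ interval} is a half-open dyadic subinterval of $[0,1)$ of length $2^{-k}$. Let $E$ be a union of level-$k$ intervals. Let $S_{k,E}$ be the staircase with $M=2^k$ in which $\varphi$ is the left endpoint on the intervals in $E$ and the right endpoint on the others. The second-layer neuron $G_{k,E}=\sigma(S_{k,E})$ has these properties:
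\begin{itemize}
\item on $E$ it has modulus $1$ and phase in $[0,2^{-k})$, and on $[0,1)\setminus E$ it is zero;
\item on each level-$k$ interval it is a constant multiple of $e^{\ii\theta}$;
\item its modulus is at most $5$ everywhere, and it vanishes outside $[0,1+\pi/2]$.
\end{itemize}

\noindent\emph{Cancelling the phase.} Put $b_k=(2/3)^k$. For $k\ge7$, we have $2^{-k}\le b_k/6$. Define
\[
g_7=e^{-\ii2^{-7}}G_{7,[0,1)},\qquad g_{k+1}=g_k+\tfrac{\ii}{2}b_k\,G_{k+1,E_{k+1}},
\]
where $E_{k+1}$ is the union of the level-$(k+1)$ intervals on which $\im g_k<-b_k/2$ at every point. On $[0,1)$ we have $|g_k-1|\le2^{-7}+\frac32b_7\le\frac1{10}$. On each level-$k$ interval, $g_k$ is a constant multiple of $e^{\ii\theta}$, and so it is $2$-Lipschitz there. We claim that
\begin{equation}\label{eq:lock}
-b_k\le\im g_k<0\qquad\text{on }[0,1).
\end{equation}
For $k=7$, this holds because $g_7$ has modulus $1$ and phase in $[-2^{-7},0)$. Assume it for $k$. On $E_{k+1}$, the imaginary part increases by an amount between $b_k/3$ and $b_k/2$, so its new value lies in $[-2b_k/3,0)$. On any other level-$(k+1)$ interval, $g_{k+1}=g_k$, and some point has $\im g_k\ge-b_k/2$. The Lipschitz bound gives $\im g_k\ge-b_k/2-2^{-k}\ge-2b_k/3$ on that whole interval. This proves \eqref{eq:lock}.

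\medskip\noindent\emph{Switching the cells.} Fix $k_*\ge8$, and take the $m=2^{k_*}$ intervals of level $k_*$ as cells. Let $E_\beta$ be the union of the cells whose sign in $\beta$ is $1$, and set
\[
F_\beta=\sigma\bigl(g_{k_*}+2\ii b_{k_*}G_{k_*,E_\beta}-10\,\sigma(u_1)\bigr).
\]
Here $\sigma(u_1)=u_1$, and the coefficients of the neurons $G$ have total modulus at most $1+\frac32b_7+2b_8<2$. So \eqref{eq:inhibit} applies, and $F_\beta=0$ outside $[0,1)$. By \eqref{eq:lock}, $F_\beta=0$ on $[0,1)\setminus E_\beta$. On $E_\beta$, the pre-activation has imaginary part at least $b_{k_*}(2\cos2^{-k_*}-1)>0$, and it is within $\frac1{10}+2b_8<\frac12$ of $1$. This proves (i). Flipping one sign affects only its own cell, which proves (ii).

\medskip\noindent\emph{The norms.} The last pre-activation contains at most two terms $\lambda G_{k,E}$ of each level $k$, and each has $|\lambda|\le18b_k$. Let $\chi=(2\sqrt2/3)^{1/3}<1$. With $S_{k,E}=a\cdot\sigma(Bz)$ as in \eqref{eq:cost}, homogeneity gives
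\[
\lambda G_{k,E}=\frac{\lambda\chi^k}{b_k}\ \sigma\Bigl(\chi^ka\cdot\sigma\bigl(b_k\chi^{-2k}Bz\bigr)\Bigr).
\]
Give each term its own neurons. Its contributions to the $(2,1)$ norms of the third, second and first layers are at most
\[
18\chi^k,\qquad5\chi^k,\qquad b_k\chi^{-2k}(1+2^{k/2})\le2\chi^k .
\]
These are summable in $k$, and the inhibitor adds a constant. So all three $(2,1)$ norms, and hence the spectral norms, are bounded independently of $k_*$ and $\beta$. Therefore $\kappa F_\beta\in\cF_3(1)$ for an absolute constant $\kappa$.

We have $p=2^{-k_*}/(2\pi)$ and $mp=1/(2\pi)$. Take the least $k_*\ge8$ with $np\le c_0$. The widths are then $O(n)$, and Lemma~\ref{lem:test} proves the case $L=3$. For $L>3$, append layers with the single weight $1$. They do not change the function, since $\sigma\circ\sigma=\sigma$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

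\subsubsection{Proof of Lemma~\ref{lem:entropy}}
\emph{One linear form.} Let $\|v\|_2\le1$ and $\delta>0$. Start with $\tilde v=0$ and process $x_1,\dots,x_n$ in order. As long as $|(v-\tilde v)\cdot x_t|>\delta$, choose $\zeta\in\{\pm1,\pm\ii\}$ with $\re(\bar\zeta\,(v-\tilde v)\cdot x_t)>\delta/\sqrt2$, and add $(\delta/\sqrt2)\,\zeta\,\overline{x_t}$ to $\tilde v$. Expanding the square shows that each update lowers $\|v-\tilde v\|_2^2$ by at least $\delta^2/2$. So there are at most $2/\delta^2$ updates in total.

Let $\tilde v_t$ be the vector after $x_t$ has been processed. It is determined by $\delta$, by $x_1,\dots,x_t$, and by the list of the pairs (time, $\zeta$) of the updates. It satisfies $|(v-\tilde v_t)\cdot e^{\ii\theta}x_t|\le\delta$ for all $\theta$.

\medskip\noindent\emph{The class $\cP(r)$.} Put $\eta=\tau/5$ and $\lambda=\eta^3/r^2$. Given $g=\sum_jc_j\sigma(v_j\cdot z)$, round the real and imaginary parts of $c_j$ toward zero to multiples of $\lambda$, and call the result $\tilde c_j$. Then
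\[
\sum_j|c_j-\tilde c_j|\le\sum_j\min\{|c_j|,2\lambda\}\le(2\lambda)^{1/3}\sum_j|c_j|^{2/3}\le2\eta .
\]
Keep only the indices with $\tilde c_j\ne0$. They satisfy $\lambda\le|\tilde c_j|\le|c_j|\le r$. With $\delta_j=(\lambda/|\tilde c_j|)^{1/3}\le1$, we have
\begin{equation}\label{eq:alloc}
\sum_j|\tilde c_j|\delta_j\le\lambda^{1/3}r^{2/3}=\eta,\qquad\sum_j\delta_j^{-2}\le\lambda^{-2/3}r^{2/3}=\frac{r^2}{\eta^2}.
\end{equation}
Run the procedure above for $v_j$ with accuracy $\delta_j$, obtaining vectors $\tilde v_{j,t}$. Define
\[
f_t(\theta)=\sum_j\tilde c_j\,\sigma(e^{\ii\theta}\tilde v_{j,t}\cdot x_t),\qquad
\rho_t(\theta)=2\eta+\sum_j|\tilde c_j|\,\omega(e^{\ii\theta}\tilde v_{j,t}\cdot x_t,\delta_j).
\]
Lemma~\ref{lem:gate} and \eqref{eq:alloc} give $|g(e^{\ii\theta}x_t)-f_t(\theta)|\le\rho_t(\theta)$ and $\langle\rho_t\rangle\le5\eta=\tau$.

These formulas define a code from a word that lists each $\tilde c_j$ followed by its update pairs. By \eqref{eq:alloc}, there are at most $r^2/\eta^2$ indices and $2r^2/\eta^2$ updates, so the word has length at most $3r^2/\eta^2$. Its alphabet has at most $(2r/\lambda+1)^2+4n$ letters and depends on neither $g$ nor the data. Counting words gives the first bound.

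\medskip\noindent\emph{The class $\cF_2(r)$.} Put $\eta=\tau/20$ and $\delta=\eta^3/(2r^2)$. Let $F=\sigma(g)$ with $g\in\cP(r)$, and let $(f_t,\rho_t)$ be an $\eta\delta$-fit of $g$ with $|f_t|\le1$. Define
\[
f_t'=\sigma(f_t),\qquad\rho_t'=\min\{2,\ \omega(f_t,\rho_t)\}.
\]
Lemma~\ref{lem:gate} gives $|F(e^{\ii\theta}x_t)-f_t'(\theta)|\le\rho_t'(\theta)$. By Markov's inequality, $\rho_t>\delta$ on at most a fraction $\eta$ of the circle. On the rest,
\[
\rho_t'(\theta)\le\omega(f_t(\theta),\delta)\le\omega(g(e^{\ii\theta}x_t),2\delta).
\]
Lemma~\ref{lem:anti} now gives $\langle\rho_t'\rangle\le2\eta+18r^{2/3}(2\delta)^{1/3}=\tau$. Hence $\cN(\cF_2(r),\tau)\le\cN(\cP(r),\eta\delta)$. Since $\eta\delta=c\tau^4/r^2$, the second bound follows from the first.\qed

\subsubsection{Proof of Lemma~\ref{lem:chain}}
Write $z_t=e^{\ii\theta_t}x_t$, where the first nonzero coordinate of $x_t$ is positive. If $z_t=0$, take $x_t=0$ and draw $\theta_t$ uniformly and independently, enlarging the filtration to include it. Let $\cH_t$ be generated by $\cG_{t-1}$ and $x_t$. By circularity, $\theta_t$ is uniform given $\cH_t$. For each fixed code, the functions $f_t,\rho_t$ are determined by $\cH_t$.

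We use the following form of Bernstein's inequality. Take $N$ adapted sequences with $|X_t|\le2$, and let $0<\lambda\le1/2$. Then
\begin{equation}\label{eq:max}
\E\max_X\sum_{t=1}^n\Bigl(X_t-\E[X_t\mid\cH_t]-\lambda\,\E[X_t^2\mid\cH_t]\Bigr)\le\frac{\ln N}{\lambda}.
\end{equation}
Indeed, $e^a\le1+a+a^2$ for $|a|\le1$, so
$\E[e^{\lambda X_t}\mid\cH_t]\le\exp(\lambda\E[X_t\mid\cH_t]+\lambda^2\E[X_t^2\mid\cH_t])$.
By successive conditioning, the exponential of $\lambda$ times each sum in \eqref{eq:max} has mean at most $1$. Bounding the maximum of these exponentials by their sum and applying Jensen's inequality gives \eqref{eq:max}.

Let $\tau_*=(H/n)^{1/(\alpha+1)}\ge1/n$. The quantity to be bounded is at most $1$, so assume $\tau_*<1$. Put $\tau_k=2^{-k}$, and choose $K$ with $\tau_*/2<\tau_K\le\tau_*$. Then $H\le Cn\tau_K^{\alpha+1}$. For $1\le k\le K$, fix a minimal set of codes at scale $\tau_k$. At scale $\tau_0$, use the single code $f_t=0$, $\rho_t=1$.

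For given data and $F$, choose $\tau_k$-fits $(f^k_t,\rho^k_t)$. We have
\[
\sum_t\epsilon_t\phi(F(z_t),y_t)\le\sum_{k=1}^K\sum_tX_t^k+\sum_t\rho_t^K(\theta_t),
\]
where $X_t^k=\epsilon_t\bigl(\phi(f_t^k(\theta_t),y_t)-\phi(f_t^{k-1}(\theta_t),y_t)\bigr)$.

Apply \eqref{eq:max} to the sequences $X^k$ formed from \emph{all} pairs of codes at scales $\tau_k$ and $\tau_{k-1}$. There are at most $\exp(2H\tau_k^{-\alpha})$ pairs. Each has $|X_t^k|\le2$, $\E[X_t^k\mid\cH_t]=0$, and
\[
\E[(X_t^k)^2\mid\cH_t]\le2\langle|f_t^k-f_t^{k-1}|\rangle .
\]
Whenever both codes fit the same $F$, the right-hand side is at most $2(\tau_k+\tau_{k-1})=6\tau_k$. With $\lambda_k=\frac12(\tau_K/\tau_k)^{(\alpha+1)/2}$, we obtain
\[
\E\sup_F\sum_tX_t^k\le\frac{2H\tau_k^{-\alpha}}{\lambda_k}+6\lambda_kn\tau_k\le Cn\tau_K\Bigl(\frac{\tau_K}{\tau_k}\Bigr)^{(\alpha-1)/2}.
\]
These bounds sum over $k$ to at most $Cn\tau_K$.

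For the last term, apply \eqref{eq:max} with $\lambda=1/2$ to $X_t=\rho_t(\theta_t)$, over all codes at scale $\tau_K$. A fitting code has $\langle\rho_t\rangle+\frac12\langle\rho_t^2\rangle\le2\tau_K$. So the expected supremum of this term is at most $2H\tau_K^{-\alpha}+2n\tau_K\le Cn\tau_K$. Dividing by $n$ proves the lemma.\qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}
Let $\phi(w,y)=|w-y|-|y|$. Write $W_t=(z_t,y_t)$ and $\phi_F(W_t)=\phi(F(z_t),y_t)$. Replacing $l_F$ by $\phi_F$ changes $\Delta_n$ by a mean-zero term that does not depend on $F$. Since $|\phi_F|\le1$, this already gives $\E\,\Delta_n\le2$.

Draw $W_t'$ from $P_t$ using an auxiliary uniform variable $U_t$, and let $\epsilon_t$ be a uniform sign. All $U_t$ and $\epsilon_t$ are independent of each other and of $\cG_n$. Jensen's inequality, conditionally on $\cG_n$, gives
\[
\E\,\Delta_n\le\E\sup_F\frac1n\sum_t\bigl(\phi_F(W_t')-\phi_F(W_t)\bigr).
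\]
Set $(W_t^+,W_t^-)=(W_t',W_t)$ if $\epsilon_t=1$, and $(W_t^+,W_t^-)=(W_t,W_t')$ otherwise. The summand equals $\epsilon_t\phi_F(W_t^+)-\epsilon_t\phi_F(W_t^-)$.

Enlarge $\cG_t$ by $(U_s,\epsilon_s)_{s\le t}$. Given the enlarged past, $W_t$ and $W_t'$ are independent with law $P_t$. So $W_t^+$, $W_t^-$ and $\epsilon_t$ are conditionally independent, and each $W_t^\pm$ has law $P_t$. Lemma~\ref{lem:chain} therefore applies to both $(W_t^+,\epsilon_t)$ and $(W_t^-,-\epsilon_t)$.

For $\cF_1(r)\subset\cP(1)$, Lemma~\ref{lem:entropy} allows $\alpha=2$ and $H=C\ln n$. For $\cF_2(r)$, we may assume $r^6\le n$, since otherwise the bound $\E\,\Delta_n\le2$ suffices. Then Lemma~\ref{lem:entropy} allows $\alpha=8$ and $H=Cr^6\ln n$. Both claims follow.\qed

\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop}}

\begin{proof}[Proof of Corollary~\ref{cor}]
A neuron in the last zReLU layer, with incoming row $a_j$, is $\|a_j\|_2$ times a member of $\cF_L(r)$. Hence every $F\in\cF$ is a finite sum $\sum_i\lambda_if_i\mathbf e_{k_i}$ with $f_i\in\cF_L(r)$ and $\sum_i|\lambda_i|\le r^2$. When there is a read-out matrix $A$, this follows from $\sum_{k,j}|A_{kj}|\,\|a_j\|_2\le\|A^\top\|_{2,1}\sum_j\|a_j\|_2$.

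The inequality of \citet{maurer} states that, for $1$-Lipschitz functions $h_t$ on a Euclidean space, a set of tuples $(w_1,\dots,w_n)$, and independent uniform signs,
\[
\E\sup_w\sum_t\epsilon_th_t(w_t)\le\sqrt2\,\E\sup_w\sum_{t,k}\epsilon_{tk}w_{tk}.
\]
Apply it in $\CC^{d_Y}=\mathbb R^{2d_Y}$ after the usual symmetrization. With $\xi_{tk}$ independent and uniform on $\{\pm1\pm\ii\}$, we get
\[
\E\,\Delta_n(\cF)\le\frac{2\sqrt2\,r^2}{n}\,\E\max_{k\le d_Y}Y_k,\qquad Y_k=\sup_{f\in\cF_L(r)}\Bigl|\sum_t\xi_{tk}f(z_t)\Bigr| .
\]
Given the inputs, the $Y_k$ have the same mean, and changing one $\xi_{tk}$ changes $Y_k$ by at most $2\sqrt2$. The bounded differences inequality gives $\E\max_kY_k\le\E Y_1+C\sqrt{n\ln(2d_Y)}$. Since $0\in\cF_L(r)$, the variable $Y_1$ is at most a sum of eight suprema of the form in Lemma~\ref{lem:chain}, with $\phi=\pm\re w$ or $\pm\im w$. As in the proof of Theorem~\ref{thm:upper}, it follows that $\E Y_1\le Cn\,\psi_L(n/\ln n)$.
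\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Take $z=\mathbf e_0+\mathbf e_J$ with $J$ uniform on $\{1,\dots,N\}$, where $N\ge\max\{4,n/c_0\}$. The weight vector $(1,\ii\beta/\sqrt N)$ has norm $\sqrt2$ and gives $F_\beta=\sigma(1+\ii\beta_J/\sqrt N)$. After rescaling, Lemma~\ref{lem:test} applies with cells $\{J=j\}$ and $mp=1$.

(b) In the notation of Appendix~\ref{sec:three}, take $F_\beta=\sigma(S_{k_*,E_\beta}-10u_1)$. By \eqref{eq:inhibit}, this equals $G_{k_*,E_\beta}$ on $[0,1)$ and vanishes elsewhere, which gives (i) and (ii). By \eqref{eq:cost}, both Frobenius norms are bounded independently of $k_*$. Lemma~\ref{lem:test} applies with $mp=1/(2\pi)$ once $k_*$ is large enough.

(c) Let $U$ be a uniform angle, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Let $\cG_t$ be generated by $U,\epsilon_1,\dots,\epsilon_t$, and put
\[
z_t=\exp\Bigl(\ii U+\ii\sum_{s<t}\epsilon_s2^{-s}\Bigr),\qquad y_t=\frac{1-\epsilon_t}{2}.
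\]
The joint law of the inputs is circular. Given the past, $z_t$ is known and $y_t$ is uniform on $\{0,1\}$. So $\int l_F\,dP_t\ge1/2$ for every function $F$.

Now take the weight $a=\exp(-\ii U-\ii\sum_{s\le n}\epsilon_s2^{-s})$. The phase of $az_t$ is $-\sum_{s=t}^n\epsilon_s2^{-s}$. It is nonzero, has sign $-\epsilon_t$, and has modulus less than $2^{1-t}$. Hence $|\sigma(az_t)-y_t|\le2^{1-t}$, and the total training loss is at most $2$.
\end{proof}

\end{document}
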